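\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\eofex}{\mbox{}\nobreak\hfill$\blacksquare$}

\newcommand{\naf}{\mathord{\sim}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Def}{\mathrm{Def}_P}
\newcommand{\pb}{\mathrm{B}^+}
\newcommand{\nb}{\mathrm{B}^-}
\newcommand{\T}{\mathbf{T}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\TOC}{\mathrm{TOC}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\intr}{\mathrm{int}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Tight Ordered Completion as a Fixed-Point Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

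\begin{document}
\maketitle

\begin{abstract}
Answer sets can be computed by translating a logic program into formulas
for a general-purpose solver. Janhunen's tight ordered completion is such a
translation for finite weight constraint programs with non-negative weights,
and his main theorem asserts that its models correspond one-to-one to stable
models. In this work, we give a short proof from the definitions. The ranking
formulas of a component turn out to be equivalent to a single recurrence:
the true atoms of rank at most $k$ are the immediate consequences of those of
rank at most $k-1$. Soundness, completeness, and the uniqueness of ranks then
follow together. The published translation needs one small correction, namely
that a one-atom component with a positive self-loop must be treated as
recursive. The theorem is false without this correction, and for programs
with no such component we prove it for the published translation.
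\end{abstract}

%------------------------------------------------------------------------------

\section{Introduction}

In answer set programming (ASP), the solutions of a problem are represented by
the \emph{stable models} \cite{GL88} of a logic program. A
\emph{translation-based} system finds them by handing a set of formulas to a
solver built for another formalism. Program \emph{completion} \cite{Clark78}
is not enough for this purpose, since it allows atoms to support each other
in a circle. Circular support can be excluded by ranking the true atoms so
that each is derived from atoms of lower rank \cite{Fages94}. If solutions
are to be counted, each stable model should moreover receive just one ranking.

For normal programs, Janhunen \cite{Janhunen06} obtained unique ranks that
agree with the stages of the immediate consequence operator, and Niemel\"a
\cite{Niemela08} expressed \emph{weak} and \emph{strong} ranking constraints
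in difference logic. Rankings for weight constraints and other aggregates
were studied in \cite{ACZZ15,LJN12,LY10}. The \emph{tight ordered completion}
(TOC) of Janhunen \cite{Janhunen23} imposes strong constraints directly on
weight rules, one component of the program at a time. The main result of that
paper \cite[Theorem~2]{Janhunen23} is that a weight constraint program and its
TOC are \emph{visibly equivalent}, so that their models are in bijection.

The route taken in \cite{Janhunen23} starts from a correctness theorem for
normal programs. A weight rule is expanded into possibly exponentially many
normal rules, their formulas are aggregated again, and negative literals are
handled by a further transformation, all within the modular framework of
\cite{OJ08}. The two correctness theorems themselves are stated there without
proofs. The closest later work known to us is that of Eiter et
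al.~\cite[Sections~3 and~4.2]{EGKMO25}, who establish a one-to-one
correspondence for a variant of TOC. Their setting excludes self-loops but
includes head-cycle-free disjunction and linear constraints, which we do not
consider. They characterize answer sets by ranked supported models, refine
this characterization to components, derive soundness and completeness as
separate theorems, and add a lemma on the uniqueness of ranks.

In this work, we replace these steps by one observation. Let $X_k$ be the set
of true atoms of rank at most $k$ in a component, and let $\G$ be the immediate
consequence operator of that component. The formulas for an atom $a$ of rank
$t$ say precisely that the two sides of
\[
X_k=\G(X_{k-1})
\]
agree on $a$ for $k=t$ and, if $t\geq 2$, for $k=t-1$. By monotonicity, they
then agree on $a$ at every level. So the formulas are \emph{equivalent} to the
recurrence that computes the least fixed point of $\G$, and a recurrence has
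exactly one solution. No normalization, theory of supported models, or
comparison of two rankings is needed. The idea that ranks are stages of an
iteration comes from the earlier work \cite{Janhunen06,Niemela08}. Our
contribution is the direct reduction of the formulas to the recurrence.

One qualification is necessary. The definition in \cite{Janhunen23} uses
ordinary completion for every one-atom component, which is unsound if the atom
depends positively on itself. We use the ranking formulas for such a component
and leave the translation unchanged otherwise.

The paper proceeds as follows. Section~\ref{sec:prel} fixes the notation.
Section~\ref{sec:rank} presents the formulas and reduces them to the
recurrence. Section~\ref{sec:wcp} combines the components, proves the theorem,
and explains the correction. Section~\ref{sec:other} covers normal,
cardinality, and choice rules, and Section~\ref{sec:concl} concludes.

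%------------------------------------------------------------------------------

\section{Preliminaries}
\label{sec:prel}

Let $\G$ be a monotone operator on the subsets of an $n$-element set. By
induction on $k$, the sets $\G^k(\emptyset)$ form an increasing chain and lie
in every $Y$ with $\G(Y)\subseteq Y$. The chain is constant from $k=n$ onward.
Its final value is the \emph{least fixed point} $\lfp(\G)$, which is thus also
the least set $Y$ with $\G(Y)\subseteq Y$.

A \emph{pure weight constraint program} (pure WCP) $P$ is a finite set of
\emph{weight rules} $r$ of the form
\[
a\leftarrow w_r\leq\{b_1=w_{b_1},\ldots,b_l=w_{b_l},\,
                    \naf c_1=w_{c_1},\ldots,\naf c_m=w_{c_m}\}.
\]
Here $\naf$ is default negation, the bound $w_r$ is an integer, and the weights
of the literals are non-negative integers that may vary from rule to rule. We
write $\pb(r)=\{b_1,\ldots,b_l\}$ and $\nb(r)=\{c_1,\ldots,c_m\}$. The atoms
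of $P$ form the set $\At(P)$, and the rules with head $a$ form the set
$\Def(a)$. The \emph{positive dependency graph} on $\At(P)$ has an edge
$(a,b)$ whenever $b\in\pb(r)$ for some $r\in\Def(a)$. A strongly connected
component (SCC) of this graph is \emph{trivial} if it consists of one atom $a$
and $(a,a)$ is not an edge.

Given $M\subseteq\At(P)$, we say that $r$ \emph{fires} on $Y\subseteq\At(P)$ if
\[
\sum_{b\in\pb(r)\cap Y}w_b+\sum_{c\in\nb(r)\setminus M}w_c\;\geq\;w_r .
\]
This means that $Y$ satisfies the body of the rule corresponding to $r$ in the
\emph{reduct} $P^M$. Let $\T(Y)$ be the set of heads of the rules that fire on
$Y$. The operator $\T$ is monotone, and the models of $P^M$ are the sets $Y$
with $\T(Y)\subseteq Y$.

\begin{definition}[Stable models \cite{GL88,SNS02}]
A set $M\subseteq\At(P)$ is a \emph{stable model} of $P$ if it is the least
model of $P^M$, i.e., if $M=\lfp(\T)$.
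\end{definition}

For an SCC $S$, freezing the atoms outside $S$ at their values in $M$ gives
the monotone operator
\[
\G_S(X)=S\cap\T\bigl(X\cup(M\setminus S)\bigr)\qquad(X\subseteq S).
\]
Both $\T$ and $\G_S$ depend on $M$, which will be clear from the context.

The target language is difference logic with pseudo-Boolean constraints. An
interpretation is a pair $\pair{N}{\tau}$, where $N$ is the set of true atoms
and $\tau$ assigns integers to the variables. Only the atoms and variables
occurring in the formulas are interpreted, and an atom inside a sum counts as
$1$ if true and $0$ if false. A bound on a single variable $x$ abbreviates a
bound on $x-z$ for a special variable $z$. As in \cite{Janhunen23}, we fix
$\tau(z)=0$ throughout.

A program and its translation are \emph{visibly equivalent} \cite{Janhunen06}
if they have the same visible atoms and some bijection between the stable
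models of the former and the models of the latter preserves the values of
these atoms. All atoms introduced by the translation are hidden. Whichever
atoms of $P$ are visible, it therefore suffices to show that
$\pair{N}{\tau}\mapsto N\cap\At(P)$ is a bijection onto the stable models.

%------------------------------------------------------------------------------

\section{Ranking Constraints and Fixed-Point Iteration}
\label{sec:rank}

We first recall the translation of \cite[Definition~3]{Janhunen23}. For a rule
$r$ with head in an SCC $S$, the contribution of the literals that are not
subject to ranking is abbreviated by
\[
s_r=\sum_{b\in\pb(r)\setminus S}w_b\cdot b+\sum_{c\in\nb(r)}w_c\cdot(1-c).
\]

\begin{definition}[Tight ordered completion]\label{def:toc}
Let $S$ be an SCC of a pure WCP $P$. If $S$ is non-trivial, then $\TOC^S(P)$
contains, for all $a\in S$, all edges $(a,b)$ with $b\in S$, and all
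$r\in\Def(a)$, the range conditions
\begin{equation}\label{eq:range}
1\leq x_a\leq |S|+1,\qquad \neg a\rightarrow(x_a\geq|S|+1),
\end{equation}
the definitions of new atoms
\begin{align}
\dep(a,b)&\leftrightarrow b\land(x_a>x_b),\label{eq:dep}\\
\gap(a,b)&\leftrightarrow b\land(x_a>x_b+1),\\
\intr(r)&\leftrightarrow\textstyle
  \bigl(\sum_{b\in\pb(r)\cap S}w_b\cdot\dep(a,b)+s_r\geq w_r\bigr),\\
\ext(r)&\leftrightarrow(s_r\geq w_r),\\
\app(r)&\leftrightarrow\intr(r)\lor\ext(r),\label{eq:app}
\end{align}
and the constraints
\begin{align}
a&\leftrightarrow\textstyle\bigvee_{r\in\Def(a)}\app(r),\label{eq:head}\\
\intr(r)&\rightarrow\textstyle
  \bigl(\sum_{b\in\pb(r)\cap S}w_b\cdot\gap(a,b)+s_r<w_r\bigr)\lor\ext(r),
  \label{eq:strong}\\
\ext(r)&\rightarrow(x_a\leq 1).\label{eq:reset}
\end{align}
If $S=\{a\}$ is trivial, then $\TOC^S(P)$ is the ordinary completion of $a$,
i.e., \eqref{eq:head} together with
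\begin{equation}\label{eq:plain}
\app(r)\leftrightarrow\textstyle
\bigl(\sum_{b\in\pb(r)}w_b\cdot b+\sum_{c\in\nb(r)}w_c\cdot(1-c)\geq w_r\bigr)
\qquad(r\in\Def(a)).
\end{equation}
The union of the sets $\TOC^S(P)$ over all SCCs $S$ is denoted by $\TOC(P)$.
\end{definition}

Up to notation, the only change from \cite{Janhunen23} is that the second case
is applied to trivial SCCs rather than to all SCCs of size one.%
\footnote{For this case, \cite{Janhunen23} displays only \eqref{eq:plain} and
calls it the standard completion. We take \eqref{eq:head} to be part of that
completion, since otherwise nothing would connect $a$ to its rules. An empty
disjunction is false.}
An \emph{extension} of $M\subseteq\At(P)$ to a set of these formulas is a
choice of values for its new atoms and its variables $x_a$ that, together with
$M$, satisfies the set. The following proposition is the core of the proof.

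\begin{proposition}\label{prop:local}
Let $S$ be an SCC of a pure WCP $P$ and let $M\subseteq\At(P)$. Then $M$ has
exactly one extension to $\TOC^S(P)$ if $M\cap S=\lfp(\G_S)$, and none
otherwise.
\end{proposition}

\begin{proof}
Write $\G=\G_S$ and $n=|S|$. If $S$ is trivial, then \eqref{eq:plain}
determines the new atoms and \eqref{eq:head} says that $M\cap S=\G(M\cap S)$.
The latter set is $\lfp(\G)$, because $\G$ is constant.

Let $S$ be non-trivial. Given $M$ and $\tau$, the formulas
\eqref{eq:dep}--\eqref{eq:app} define the new atoms one after another, so only
the assignments $\tau$ have to be counted. For any $\tau$ satisfying
\eqref{eq:range}, put
\[
X_k=\{b\in M\cap S\mid\tau(x_b)\leq k\},\quad\text{so that}\quad
\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_{n+1}=M\cap S.
\]
We claim that the constraints \eqref{eq:head}--\eqref{eq:reset} hold if and
only if
\begin{equation}\label{eq:rec}
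X_k=\G(X_{k-1})\qquad(1\leq k\leq n+1).
\end{equation}

Fix $a\in S$, let $t=\tau(x_a)$, and let $E_k$ be the statement
``$a\in X_k$ iff $a\in\G(X_{k-1})$''. For $r\in\Def(a)$, let $f_r(k)$ state
that $r$ fires on $X_k\cup(M\setminus S)$. This condition is monotone in $k$,
and $a\in\G(X_k)$ iff $f_r(k)$ holds for some $r\in\Def(a)$. Now $\dep(a,b)$
means $b\in X_{t-1}$ and $\gap(a,b)$ means $b\in X_{t-2}$. Hence $\ext(r)$
means $f_r(0)$, while both $\intr(r)$ and $\app(r)$ mean $f_r(t-1)$. The
constraints for $a$ thus read as follows.
\begin{itemize}
\item
Since $a\in M$ iff $a\in X_t$, the formula \eqref{eq:head} is $E_t$.
\item
If $t=1$, then $\intr(r)$ and $\ext(r)$ coincide, and \eqref{eq:strong} and
\eqref{eq:reset} hold automatically. If $t\geq2$, they say
$f_r(t-2)\rightarrow f_r(0)$ and $\neg f_r(0)$, which together are equivalent
to $\neg f_r(t-2)$. Taken over all $r\in\Def(a)$, they say
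$a\notin\G(X_{t-2})$. Since $a\notin X_{t-1}$, this is $E_{t-1}$.
\end{itemize}
These instances imply every other $E_k$, as both sides of $E_k$ are monotone
in $k$. Indeed, if $1\leq k<t$, both sides are false at $t-1$ and hence at
$k$. If $t<k\leq n+1$, then $a\in M$ by \eqref{eq:range}, so both sides are
true at $t$ and hence at $k$. This proves the claim.

The recurrence \eqref{eq:rec} says that $X_k=\G^k(\emptyset)$ for
$0\leq k\leq n+1$. It forces $M\cap S=X_{n+1}=\lfp(\G)$ and, together with
\eqref{eq:range},
\begin{equation}\label{eq:rank}
\tau(x_a)=
\begin{cases}
\min\{k\mid a\in\G^k(\emptyset)\}&\text{if }a\in M\cap S,\\
n+1&\text{if }a\in S\setminus M.
\end{cases}
\end{equation}
Conversely, if $M\cap S=\lfp(\G)$, then \eqref{eq:rank} defines an assignment
that satisfies \eqref{eq:range} and has $X_k=\G^k(\emptyset)$, so that
\eqref{eq:rec} holds.
\end{proof}

\begin{example}
The program
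\[
a\leftarrow2\leq\{c=1,\naf d=2\}.\qquad
b\leftarrow1\leq\{a=1,c=1\}.\qquad
c\leftarrow3\leq\{a=2,b=1\}.
\]
has the SCC $S=\{a,b,c\}$. For $M=S$, the iterates of $\G_S$ are $\emptyset$,
$\{a\}$, $\{a,b\}$, and $S$, so $a,b,c$ receive the ranks $1,2,3$. Raising
$x_c$ to $4$ respects \eqref{eq:range} and \eqref{eq:head}, but it breaks the
recurrence because $c\in\G_S(X_2)\setminus X_3$. Correspondingly, $\gap(c,a)$
and $\gap(c,b)$ are now both true, their weights reach the bound $3$, and
\eqref{eq:strong} fails.
\eofex
\end{example}

%------------------------------------------------------------------------------

\section{The Case of Entire Programs}
\label{sec:wcp}

It remains to see that stability can be tested one component at a time. This
is a known consequence of the module theorem \cite{OJ08} and goes back to the
idea of splitting \cite{LT94}. The form needed here has a brief direct proof.

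\begin{proposition}\label{prop:split}
A set $M\subseteq\At(P)$ is a stable model of a pure WCP $P$ if and only if
$M\cap S=\lfp(\G_S)$ for every SCC $S$.
\end{proposition}

\begin{proof}
Since $\G_S(M\cap S)=S\cap\T(M)$, either condition implies $\T(M)=M$, which
we therefore assume. Then $L=\lfp(\T)\subseteq M$ and
$L_S=\lfp(\G_S)\subseteq M\cap S$.

Suppose that $L=M$, and let $Y=L_S\cup(M\setminus S)$ for an SCC $S$. We have
$\T(Y)\subseteq\T(M)=M$ and $S\cap\T(Y)=\G_S(L_S)=L_S$, so $\T(Y)\subseteq Y$.
Hence $M=L\subseteq Y$, which gives $M\cap S=L_S$.

Suppose that $L\neq M$. As the SCCs form a finite acyclic graph, some SCC $S$
meets $M\setminus L$ and has no edge to another SCC that does. Then $L$ and
$M$ agree on all positive body atoms outside $S$ of rules with heads in $S$.
Thus $\G_S(L\cap S)=S\cap\T(L)=L\cap S$, and so
$L_S\subseteq L\cap S\subsetneq M\cap S$.
\end{proof}

\begin{theorem}\label{thm:main}
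Let $P$ be a pure WCP and let $\TOC(P)$ be as in Definition~\ref{def:toc}.
Then $\pair{N}{\tau}\mapsto N\cap\At(P)$ is a bijection from the models of
$\TOC(P)$ with $\tau(z)=0$ onto the stable models of $P$. In particular, $P$
and $\TOC(P)$ are visibly equivalent.
\end{theorem}

\begin{proof}
The translations of distinct SCCs share no new atoms and no variables $x_a$.
So the number of extensions of $M\subseteq\At(P)$ to $\TOC(P)$ is the product
of its numbers of extensions to the sets $\TOC^S(P)$. By
Propositions~\ref{prop:local} and~\ref{prop:split}, this product is $1$ if $M$
is stable and $0$ otherwise.
\end{proof}

\subsection{Self-Loops}

If no one-atom SCC has a self-loop, then $\TOC(P)$ is the translation of
\cite{Janhunen23}, and Theorem~\ref{thm:main} applies to it unchanged. In the
remaining case, some correction is unavoidable.

\begin{example}
The only stable model of the rule $a\leftarrow1\leq\{a=1\}$ is $\emptyset$.
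Its SCC has size one, so the published definition yields
$a\leftrightarrow\app(r)$ and $\app(r)\leftrightarrow(a\geq1)$. These formulas
have two models, one of which makes $a$ true.
\eofex
\end{example}

Our treatment is presumably the intended one, since the normal rule
$a\leftarrow a$ is given ranking formulas in \cite[Example~2]{Janhunen23}.
Moreover, extra models are the only thing that can go wrong with the published
definition. Ordinary completion of a one-atom SCC $S$ admits one extension of
$M$ if $M\cap S$ is \emph{any} fixed point of $\G_S$, and none otherwise. The
product in the proof of Theorem~\ref{thm:main} is therefore still $1$ for every
stable $M$, and the published statement holds for $P$ exactly when no unstable
$M$ is admitted in this way.

%------------------------------------------------------------------------------

\section{Generalizations Toward Other Rule Types}
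\label{sec:other}

A general WCP may also contain cardinality, normal, and choice rules. Since
Definition~3 of \cite{Janhunen23} applies to pure programs, these rules must
first be written as weight rules. We recall and verify the standard way of
doing so (cf.~\cite{SNS02}).

A \emph{cardinality rule} is a weight rule whose weights are all $1$. A
\emph{normal rule} $a\leftarrow B$ is the cardinality rule whose bound is the
number of literals in the set $B$. These identifications change neither $\T$
nor the dependency graph. A \emph{choice rule} $r$ of the form
$\{a\}\leftarrow B$ contributes $a\leftarrow\pb(r)$ to $P^M$ if $a\in M$ and
$\nb(r)\cap M=\emptyset$, and nothing otherwise. It is replaced by the normal
rules
\[
a\leftarrow B,\naf\bar a.\qquad\bar a\leftarrow\naf a.
\]
where $\bar a$ is a new hidden atom. Let $P'$ be the resulting pure WCP. Its
SCCs are those of $P$ and the trivial SCCs $\{\bar a\}$.

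\begin{corollary}
For every WCP $P$, the map $\pair{N}{\tau}\mapsto N\cap\At(P)$ is a bijection
from the models of $\TOC(P')$ with $\tau(z)=0$ onto the stable models of $P$.
Thus $P$ and $\TOC(P')$ are visibly equivalent.
\end{corollary}

\begin{proof}
For $M\subseteq\At(P)$, let $C_M$ be the set of new atoms $\bar a$ with
$a\notin M$. Since $\bar a\leftarrow\naf a$ is the only rule for $\bar a$,
every stable model of $P'$ has the form $M\cup C_M$. The reduct of $P'$ with
respect to this set is equivalent to $P^M$ together with the facts $C_M$,
whose atoms do not occur in $P^M$. Hence $M\cup C_M$ is stable for $P'$ iff
$M$ is stable for $P$. Now apply Theorem~\ref{thm:main} to $P'$.
\end{proof}

%------------------------------------------------------------------------------

\section{Conclusions}
\label{sec:concl}

In this work, we proved that tight ordered completion, with self-loops treated
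as recursion, captures the stable models of a weight constraint program
one-to-one. The argument also explains the roles of the formulas. Completion
checks the fixed-point iteration at the rank of an atom, the strong constraints
check it one step earlier, and monotonicity supplies all other steps.

The weights entered the proofs only through the monotonicity of firing, which
suggests using the recurrence \eqref{eq:rec} as a specification when ranking
constraints are designed for other aggregates. Upper bounds and general convex
aggregates, which \cite{Janhunen23} discusses after its main theorem, are not
treated here.

%------------------------------------------------------------------------------

\end{document}
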